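\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Counting Pulls in Order: A Short Regret Proof for Heterogeneous Bandits over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-agent bandits describe learners that have different options but can pool their observations over a network. For UCB agents that communicate by flooding, Lee, Schmid, and Yun stated a group regret bound in terms of clique covers. We replace their proof by two short, self-contained lemmas: one counts pulls in chronological order, and the other integrates an exponential inequality. The published statement is false on part of its parameter range, and we correct it. Our bound has the same leading term, a delay term that is no larger, and a new additive coefficient. It holds for exactly those parameters at which any bound of this form can hold. A supplementary argument covers the larger exploration bonus in the published pseudocode, which the original proof does not analyze. For that algorithm with rewards in $[0,1]$, we obtain the published inequality unchanged at every horizon $T\ge2$.
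\end{abstract}

\section{Introduction}

A learner that repeatedly chooses among uncertain options must pay for information by sometimes choosing badly. The multi-armed bandit problem measures this price by the \emph{regret}, and the upper confidence bound (UCB) policy keeps it logarithmic in the horizon~\cite{auer}. Agents on a network can divide the price by exchanging observations. When they all have the same arms, their total regret is governed by the independence number or the clique covering number of a suitable graph~\cite{kolla,dubey,madhushani}.

When the arm sets differ, one arm can have a different gap for every agent that holds it. Yang et al.~\cite{yang} handled this on a complete network by sorting the agents by gap and applying an Abel transformation. Lee, Schmid, and Yun~\cite{lsy} extended that method to general networks. They bound nested sums of pull counts at agent-specific stopping times, and then sum by parts in each clique. For the estimation errors, they split each sample by distance and apply a maximal inequality on a geometric grid. We know of no other proof of their theorem. The recent work of Makridis and Charalambous~\cite{makridis} also has restricted arm sets, but studies a consensus-based algorithm.

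\medskip
\noindent\emph{Contributions.}
We order the pulls by time instead of ordering the agents by gap. After a few pulls of each agent are set aside to pay for delays, the $j$-th exploratory pull of an arm in a clique costs at most $\sqrt{4\alpha\log T/j}$, whichever agent makes it. Summing over $j$ gives exactly the leading term of~\cite{lsy}. One integral controls the estimation errors. This proof (Appendix~\ref{app:main}) quotes no outside result and uses no stopping times, Abel transformation, distance classes, peeling, or maximal inequality.

Two features of the published statement need attention. First, it is false for some admissible parameters (Section~\ref{sec:lower}), so it cannot be proved as printed. Theorem~\ref{thm:main} is the corrected statement, and Corollary~\ref{cor:printed} gives conditions under which the printed constants survive. Second, the pseudocode and the proof in~\cite{lsy} use different exploration bonuses. Appendix~\ref{app:main} replaces the whole published proof. Appendix~\ref{app:double} obtains the same bound for the bonus in the pseudocode, using Lorden's classical inequality for random walks~\cite{lorden}.

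The ingredients have precedents. Splitting pulls at a sample-size threshold is the argument of Auer et al.~\cite{auer}. Clique covers appear in~\cite{caron,dubey,madhushani,lsy}, and additive charges for delays in~\cite{joulani}. Charging a pull according to a counter and comparing with an integral is familiar from combinatorial bandits~\cite{chen} and is related to the layering of Lykouris, Tardos, and Wali~\cite{ltw}. Our concentration step is the method of mixtures~\cite{robbins,delapena}, with the range of the sample size controlled through the initialization, as in~\cite{lsy}.

\section{System Model}

We use the model of~\cite{lsy}. The agents are the vertices of a finite undirected graph $\gG$ with vertex set $\gV$ and distance $d_\gG$. The power $\gG^\gamma$ joins distinct agents at distance at most $\gamma$. Agent $v$ holds a set $\gK_v$ of $K_v$ arms and pulls one of them in each round $t=1,\dots,T$. A pull of $a$ returns a fresh reward $X$ whose law depends only on $a$, has mean $\mu_a$, and satisfies
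\[
\E\,e^{\lambda(X-\mu_a)}\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb{R}).
\]

Let $a_\star^v$ be the best arm in $\gK_v$, with mean $\mu_\star^v$, and put $\Delta_a^v=\mu_\star^v-\mu_a$. Let $\gV_{-a}$ be the set of agents with $a\in\gK_v$ and $\Delta_a^v>0$. Sums over $a$ run over the arms with $\gV_{-a}\ne\emptyset$. If $v$ pulls $a$ a total of $N_a^v(T)$ times, the group regret is
\[
R(T)=\sum_a\sum_{v\in\gV_{-a}}\Delta_a^v\,N_a^v(T).
\]
We call $\Delta_a^v$ the \emph{cost} of such a pull. Pulls are ordered \emph{chronologically}: by round, and within a round by a fixed order of the agents.

\section{Flooding}

\subsection{Flooding with UCB}

Under \textsc{Flooding} with time-to-live $\gamma$, an observation travels one edge per round for $\gamma$ rounds, and duplicates are discarded. Thus a pull by $w\ne v$ in round $s$ is available to $v$ from round $s+d_\gG(v,w)$ onward if $d_\gG(v,w)\le\gamma$, and never otherwise. An agent's own pull is available from the next round. Let $I_a^v(t)$ be the set of pulls of $a$ available to $v$ in round $t$, let $M_a^v(t)$ be its size, and let $\hat\mu_a^v(t)$ be its average reward.

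In its first $K_v$ rounds, agent $v$ pulls each of its arms once in a fixed order. These are its \emph{initial} pulls. It then pulls an arm maximizing
\[
U_a^v(t)=\hat\mu_a^v(t)+r_a^v(t),\qquad r_a^v(t)=\sqrt{\frac{c\log t}{M_a^v(t)}},
\]
with a fixed rule for ties. In terms of the parameter $\alpha>0$ of~\cite{lsy}, the proof in their Appendix~B takes $c=\alpha$, whereas their Algorithm~1 with $f(t)=t^\alpha$ has $c=2\alpha$. We treat both and write
\[
\rho=\frac{c}{2\sigma^2}.
\]

\subsection{Group Regret Analysis of \textsc{Flooding}}

The difficulty of an arm depends on its gaps and on which of its holders hear from one another.

\begin{definition}[\cite{lsy}]\label{def:gap}
Let $\gH_a$ be the subgraph of $\gG^\gamma$ induced by $\gV_{-a}$. A \textbf{clique cover} of $\gH_a$ is a partition of its vertices into cliques. Minimizing over all clique covers $\gC$, set
\[
\frac1{\Delta_a^\gamma}=\min_{\gC}\sum_{C\in\gC}\left(\frac{2}{\min_{v\in C}\Delta_a^v}-\frac{1}{\max_{v\in C}\Delta_a^v}\right).
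\]
\end{definition}

Throughout, $L=4\alpha\log T$ and $\ell_a^v=L/(\Delta_a^v)^2$. The main theorem of~\cite[Section~3.2]{lsy} asserts that, for $\alpha>\max\bigl(\frac12,\frac{2\sigma^2}{\gamma+1}\bigr)$ and $1\le\gamma\le\operatorname{diam}(\gG)$,
\begin{equation}\label{eq:printed}
\E[R(T)]\le\sum_a\frac{4\alpha\log T}{\Delta_a^\gamma}+\sum_a\sum_{v\in\gV_{-a}}\Delta_a^v\bigl(\min(2\gamma,\ell_a^v)+\beta\bigr),
\end{equation}
where
\[
\beta=\left(\frac{\alpha+1/2}{\alpha-1/2}\right)^2\frac{8(\gamma+1)}{\log\frac{(\gamma+1)(\alpha+1/2)}{4\sigma^2}}.
\]
The two parts of the double sum are their terms $\sum_af_a(\gamma)$ and $b(\gamma)$. We prove the following.

\begin{theorem}\label{thm:main}
Let $c\in\{\alpha,2\alpha\}$ and $\rho>1$. For all $\gamma\ge1$ and $T\ge1$, \textsc{Flooding} with UCB satisfies
\begin{equation}\label{eq:main}
\E[R(T)]\le\sum_a\frac{4\alpha\log T}{\Delta_a^\gamma}+\sum_a\sum_{v\in\gV_{-a}}\Delta_a^v\bigl(\min(\gamma,\ell_a^v)+1+\eps(\rho)\bigr),
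\end{equation}
where
\[
\eps(\rho)=\sum_{t\ge3}\bigl(10+2\sqrt\rho\,\log^{3/2}t\bigr)\,t^{-\rho}<\infty.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main} for $c=\alpha$ and in Appendix~\ref{app:double} for $c=2\alpha$. Like $\beta$, the coefficient $1+\eps(\rho)$ is independent of the horizon, the gaps, and the numbers of agents and arms. It is also independent of $\gamma$, and $\eps(\rho)\le2^{5-\rho}$ for $\rho\ge2$. Comparing constants (Appendix~\ref{app:constants}) gives:

\begin{corollary}\label{cor:printed}
For either value of $c$, inequality~\eqref{eq:printed} holds as printed whenever $\rho>1$ and $\beta\ge1+\eps(\rho)$. This includes all cases with $\alpha>1/2$ and $2\le\rho\le10^6$. It also holds whenever $\alpha>1/2$, $\rho\ge2$, $T\ge2$, and all gaps are at most $2\sigma$.
\end{corollary}

For rewards in $[0,1]$ we have $\sigma=1/2$, and Algorithm~1 of~\cite{lsy} has $\rho=4\alpha$. In this case the corollary gives~\eqref{eq:printed} for \emph{every} admissible $\alpha$ and $\gamma$ and every $T\ge2$.

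The asymptotic bound of~\cite{lsy} follows as well. Let $\tilde\Delta_a=\min_{v\in\gV_{-a}}\Delta_a^v$, and let $\theta(\gH_a)$ be the least size of a clique cover.

\begin{corollary}\label{cor:asymptotic}
Under the assumptions of Theorem~\ref{thm:main},
\[
\limsup_{T\to\infty}\frac{\E[R(T)]}{\log T}\le\sum_a\frac{4\alpha}{\Delta_a^\gamma}\le\sum_a\frac{8\alpha\,\theta(\gH_a)}{\tilde\Delta_a}.
\]
If $c=\alpha$, the limit superior is also at most $\sum_a8\alpha\operatorname{ind}(\gH_a)/\tilde\Delta_a$, where $\operatorname{ind}$ denotes the independence number.
\end{corollary}

The passage from $\theta$ to the independence number was left open in~\cite{lsy}. It requires only a different numbering of the pulls (Appendix~\ref{app:independent}).

\section{Flooding with Absorption}

Under \textsc{Flooding with Absorption} (\textsc{FwA})~\cite{lsy}, an agent does not relay messages about arms that it holds. An observation of $a$ therefore passes between two holders of $a$ exactly when they are joined by a path of length at most $\gamma$ with no holder of $a$ in its interior. The delay is the length of the shortest such path. Let $\gH_a^{FwA}$ be the graph on $\gV_{-a}$ formed by these pairs, and define $\Delta_a^{FwA,\gamma}$ from it as in Definition~\ref{def:gap}.

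\begin{theorem}
For \textsc{FwA}, Theorem~\ref{thm:main} and its corollaries hold with $\gH_a^{FwA}$ and $\Delta_a^{FwA,\gamma}$ in place of $\gH_a$ and $\Delta_a^\gamma$.
\end{theorem}

Indeed, our proofs use only two properties of the protocol. For each arm, sender, and receiver, the delay is a fixed element of $\{1,2,\dots,\infty\}$, equal to $1$ for an agent's own pulls. Along the edges of $\gH_a$, the delay for arm $a$ is at most $\gamma$. \textsc{FwA} has both properties with respect to $\gH_a^{FwA}$.

\section{Regret Lower Bound}\label{sec:lower}

We now show that both the hypothesis and the additive coefficient of~\eqref{eq:printed} must be changed. The mechanism is known for a single agent: with too small a bonus, UCB recovers slowly from bad luck~\cite{salomon,fan}. Let $Q(x)$ be the probability that a standard normal variable exceeds $x$.

\begin{theorem}\label{thm:lower}
Fix $\alpha,\sigma>0$, $\gamma\ge1$, and $c\in\{\alpha,2\alpha\}$. Suppose that~\eqref{eq:printed}, with a real number $B$ in place of $\beta$, holds for all $T$ and all instances with $\operatorname{diam}(\gG)\ge\gamma$. Then
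\[
B\ge1\qquad\text{and}\qquad B+2\gamma\ge\sum_{t\ge3}Q\bigl(\sqrt{2\rho\log t}\bigr).
\]
In particular, $\rho>1$. Moreover, for $\rho<1$ there is a fixed instance with $\E[R(T)]\ge T^{1-\rho-o(1)}$.
\end{theorem}

\begin{proof}
Take a clique of $n$ agents. Each has a common first arm with reward identically $0$ and a private second arm with law $\mathcal N(\Delta,\sigma^2)$, where $\Delta>0$. To make the diameter at least $\gamma$, attach a path of $\gamma$ further agents with one private arm each. The assumed bound gives
\[
\E[R(T)]\le\frac{4\alpha\log T}{\Delta}+n\Delta(2\gamma+B).
\]
At $T=1$ the delay term vanishes too, so $n\Delta\le n\Delta B$ and $B\ge1$.

Suppose that an agent in the clique receives a reward of at most $-\sqrt{c\log t}$ in round $2$. By induction, in each of the rounds $3,\dots,t$ its private arm has index at most $0$, so it pulls the common arm, whose index is positive. Hence
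\[
\E[R(T)]\ge n\Delta\sum_{t=3}^TQ\bigl(\Delta/\sigma+\sqrt{2\rho\log t}\bigr).
\]
Compare the two displays, divide by $n\Delta$, and let $n\to\infty$, then $\Delta\to0$, then $T\to\infty$. This proves the second inequality. The remaining claims follow from $Q(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$.
\end{proof}

For example, $\sigma=1$, $\alpha=3/4$, $\gamma=4$ is admissible in~\cite{lsy} and has $\beta>0$. Yet $\rho\le3/4$ for both bonuses, so the regret can grow polynomially. The error is in their Appendix~B.2. A deviation of the whole sample is passed to one of $\gamma+1$ distance classes with the squared threshold multiplied by $\gamma+1$, whereas the Cauchy--Schwarz inequality gives division by $\gamma+1$.

Assuming $\rho>1$ does not by itself rescue $\beta$. In the same example, $\beta\to0$ as $\sigma\to0$, which violates the first inequality of Theorem~\ref{thm:lower}. As $\sigma^2\uparrow c/2$, the value of $\beta$ stays bounded while the series tends to infinity, which violates the second.

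\section{Conclusion}

The clique-cover regret bound for \textsc{Flooding} and \textsc{FwA} follows from a chronological count and one concentration estimate. By Theorems~\ref{thm:main} and~\ref{thm:lower}, inequality~\eqref{eq:printed} holds with some finite coefficient in place of $\beta$ if and only if $c>2\sigma^2$. In that range, the printed coefficient is valid when $\beta\ge1+\eps(\rho)$ and invalid when $\beta<1$. Between these values it is sometimes invalid, and we have not determined the exact boundary. Inequality~\eqref{eq:main} holds throughout.

\appendix

\section{Proof of Theorem~\ref{thm:main} -- Regret Upper Bound for $c=\alpha$}\label{app:main}

Fix an arm $a$. Call a non-initial pull of $a$ by $v\in\gV_{-a}$ in round $t\le T$ \emph{early} if $M_a^v(t)\le\ell_a^v$, and \emph{late} otherwise.

\begin{lemma}\label{lem:early}
In every run, the early pulls cost at most $L/\Delta_a^\gamma+\sum_{v\in\gV_{-a}}\Delta_a^v\min(\gamma,\ell_a^v)$ in total.
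\end{lemma}

\begin{lemma}\label{lem:late}
Each $v\in\gV_{-a}$ makes at most $\eps(\rho)$ late pulls in expectation.
\end{lemma}

Adding one initial pull per agent and summing over $a$ gives~\eqref{eq:main}.

\subsection{Proof of Lemma~\ref{lem:early}}

The positive integer $M_a^v$ increases after each pull of $a$ by $v$, so $v$ makes at most $\ell_a^v$ early pulls. Set aside the last $\gamma$ early pulls of each agent, or all of them if there are fewer. These cost at most $\sum_v\Delta_a^v\min(\gamma,\ell_a^v)$.

Let $C$ be a clique of $\gH_a$, with smallest gap $\Delta_-$ and largest gap $\Delta_+$. Number the remaining early pulls of its members chronologically. Suppose that the $j$-th is made by $v$ in round $t$. Since it was not set aside, $v$ makes another early pull in a round $t'\ge t+\gamma$. By then, pulls $1,\dots,j$ have all reached $v$, so
\begin{equation}\label{eq:rank}
j\le M_a^v(t')\le L/(\Delta_a^v)^2.
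\end{equation}
Thus $j\le L/\Delta_-^2$, and the $j$-th pull costs at most $\min(\Delta_+,\sqrt{L/j})$. The numbered pulls therefore cost at most
\[
\int_0^{L/\Delta_-^2}\min\bigl(\Delta_+,\sqrt{L/u}\bigr)\,du=L\left(\frac2{\Delta_-}-\frac1{\Delta_+}\right).
\]
Sum over a clique cover attaining the minimum in Definition~\ref{def:gap}. \qed

\subsection{Proof of Lemma~\ref{lem:late}}

A set $I$ of pulls of an arm $b$ is \emph{predictable} if the membership of each pull is determined by the chronologically earlier rewards. The sets $I_b^v(t)$ are predictable because the delays are fixed. Let $S(I)$ be the sum of $(X-\mu_b)/\sigma$ over the rewards $X$ of the pulls in $I$. For predictable $I$, conditioning on one pull at a time gives
\begin{equation}\label{eq:exp}
\E\exp\bigl(\lambda S(I)-\lambda^2|I|/2\bigr)\le1\qquad(\lambda\in\mathbb{R}).
\end{equation}

Let $b\in\gK_v$ and $K_v<t\le T$. Then $t\ge3$, since $v$ has a suboptimal arm. We claim that, for either sign and any $c>2\sigma^2$,
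\begin{equation}\label{eq:conf}
\sP\bigl[\pm(\hat\mu_b^v(t)-\mu_b)\ge r_b^v(t)\bigr]\le p_t:=\bigl(2+\sqrt\rho\,\log^{3/2}t\bigr)\,t^{-\rho}.
\end{equation}
Put $M=M_b^v(t)$, $S=\pm S(I_b^v(t))$, and $x=\sqrt{2\rho\log t}>1$, so that the event is $A=\{S\ge x\sqrt M\}$. An agent contributes to $I_b^v(t)$ exactly when its initial pull of $b$ has arrived. The number $m\ge1$ of contributors is therefore deterministic, and $m\le M\le mt$.

On $A$, every $\lambda$ with $|\lambda\sqrt M-x|\le1$ satisfies
\[
\lambda S-\tfrac12\lambda^2M\ge\tfrac12x^2-\tfrac12(\lambda\sqrt M-x)^2\ge\rho\log t-\tfrac12.
\]
Under the measure $d\lambda/\lambda$, these $\lambda$ have mass $w=\log\frac{x+1}{x-1}\ge2/x$, whatever $M$ is. They lie in the fixed interval $[(x-1)/\sqrt{mt},\,(x+1)/\sqrt m]$, which has mass $w+\frac12\log t$. Integrating~\eqref{eq:exp} over this interval gives
\[
\sP[A]\,w\,t^\rho e^{-1/2}\le w+\tfrac12\log t.
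\]
Hence $\sP[A]\le\sqrt e\,(1+\frac x4\log t)\,t^{-\rho}\le p_t$, which proves~\eqref{eq:conf}.

Since $c=\alpha$, a late pull in round $t$ has $2r_a^v(t)<\Delta_a^v$. It forces the event in~\eqref{eq:conf} either for $a$ with sign $+$ or for $a_\star^v$ with sign $-$, because otherwise
\[
U_a^v(t)<\mu_a+2r_a^v(t)<\mu_\star^v<U_{a_\star^v}^v(t).
\]
The expected number of late pulls is thus at most $\sum_{t\ge3}2p_t\le\eps(\rho)$. \qed

\section{Proof of Theorem~\ref{thm:main} -- Regret Upper Bound for $c=2\alpha$}\label{app:double}

For this bonus, the threshold argument of Appendix~\ref{app:main}, like that of~\cite{lsy}, would give $8\alpha$ in place of $4\alpha$. To recover the factor of two, we replace the fixed threshold in the analysis by a sequential test in the manner of Wald~\cite{wald}. We use the following bound on its duration.

\begin{theorem}[{Lorden~\cite[Theorem~1]{lorden}, with Wald's identity}]\label{thm:lorden}
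Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ with $\E Y>0$ and $\E Y^2<\infty$, and let $h\ge0$. The least $n$ with $Y_1+\dots+Y_n>h$ has expectation at most $h/\E Y+\E Y^2/(\E Y)^2$.
\end{theorem}

Dividing the rewards by $\sigma$ and $\alpha$ by $\sigma^2$ changes no decision and divides both sides of~\eqref{eq:main} by $\sigma$. So let $\sigma=1$, which gives $c=2\rho$ and $L=4\rho\log T$. Assume $T\ge3$, since otherwise every suboptimal pull is initial. Fix an arm $a$.

\begin{lemma}\label{lem:test}
Let $D$ be a clique of $\gH_a$ whose gaps are all at least $\delta>0$. Then
\[
\sum_{v\in D}\E[N_a^v(T)]\le L/\delta^2+|D|\bigl(\gamma+1+\eps(\rho)\bigr).
\]
If $|D|=1$, the summand $\gamma$ can be omitted.
\end{lemma}

To deduce~\eqref{eq:main}, first treat each agent with $\ell_a^v\le\gamma$ as a singleton, with $\delta=\Delta_a^v$. This gives $\E[N_a^v(T)]\le\ell_a^v+1+\eps(\rho)$. Next, let $C$ be a clique of an optimal cover, with extreme gaps $\Delta_-\le\Delta_+$, and let $C'=\{v\in C:\ell_a^v>\gamma\}$. Apply the lemma to $D_z=\{v\in C':\Delta_a^v\ge z\}$ with $\delta=\max(z,\Delta_-)$. Then
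\begin{align*}
\sum_{v\in C'}\Delta_a^v\,\E[N_a^v(T)]&=\int_0^{\Delta_+}\sum_{v\in D_z}\E[N_a^v(T)]\,dz\\
&\le L\left(\frac2{\Delta_-}-\frac1{\Delta_+}\right)+\bigl(\gamma+1+\eps(\rho)\bigr)\sum_{v\in C'}\Delta_a^v.
\end{align*}
Summing over $C$ and $a$ gives~\eqref{eq:main}.

\subsection{Proof of Lemma~\ref{lem:test}}

We may assume $D\ne\emptyset$. Give a pull of $a$ with reward $X$ the score $Y=\delta^2/2-\delta(X-\mu_a)$, and let $W(I)$ be the total score of a set $I$. By~\eqref{eq:exp} with $\lambda=\delta$, every predictable $I$ has $\E e^{-W(I)}\le1$.

Put $h=2\rho\log T-2>0$. Collect the pulls of $a$ by members of $D$ chronologically into a set $J$, stopping once $W(J)>h$ or the horizon is reached. The set $J$ is predictable. We may draw the successive rewards of $a$ for $D$ from one infinite i.i.d.\ sequence. Since $\E Y=\delta^2/2$ and $\operatorname{Var}Y\le\delta^2$, Theorem~\ref{thm:lorden} gives
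\[
\E|J|\le2h/\delta^2+1+4/\delta^2=L/\delta^2+1.
\]

Call a non-initial pull of $a$ by $v\in D$ in round $t$ \emph{informed} if $J\subseteq I_a^v(t)$. Such a pull is not itself in $J$, so $W(J)>h$. Suppose also that $U_{a_\star^v}^v(t)>\mu_\star^v$. Then $U_a^v(t)\ge\mu_a+\delta$. With $M=M_a^v(t)$, this implies
\[
W(I_a^v(t))\le\delta\sqrt{2\rho M\log T}-\delta^2M/2\le\rho\log T,
\]
and hence $W(I_a^v(t)\setminus J)<2-\rho\log T$. The set $I_a^v(t)\setminus J$ is predictable, so by Markov's inequality the last event has probability at most $e^2T^{-\rho}$. By~\eqref{eq:conf}, the event $U_{a_\star^v}^v(t)\le\mu_\star^v$ has probability at most $p_t$. The expected number of informed pulls by $v$ is therefore at most
\[
\sum_{t=3}^T\bigl(p_t+e^2T^{-\rho}\bigr)\le\eps(\rho).
\]

Any other pull of $a$ by $D$ outside $J$ is either initial or lies in the $\gamma$ rounds beginning with that of the last pull of $J$. There are at most $|D|$ of the first kind and $\gamma|D|-1$ of the second. If $|D|=1$ there are none at all, because the initial pull belongs to $J$ and an agent knows its own earlier pulls. Adding these counts proves both claims. \qed

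\section{Additional Discussion of the Theoretical Results}

\subsection{Proof of Corollary~\ref{cor:printed} -- The Published Constants}\label{app:constants}

The first claim follows directly from~\eqref{eq:main}. Let $\alpha>1/2$, $\rho\ge2$, and $g=\gamma+1$. Since $\rho\sigma^2\le\alpha\le2\rho\sigma^2$ and $\alpha+1/2<2\alpha$, the argument of the logarithm in $\beta$ lies strictly between $g\rho/4\ge1$ and $g\rho$. Hence
\[
\beta\ge\frac{8g}{\log(g\rho)}\ge\frac{16}{\log(2\rho)}.
\]

The function $\varphi(u)=u^{-2}\log^{3/2}u$ is unimodal with its peak at $e^{3/4}\in(2,3)$, and $\varphi(2)>\varphi(3)$. Thus $\sum_{t\ge3}\varphi(t)\le\int_1^\infty\varphi=\Gamma(5/2)<4/3$. Together with $\sum_{t\ge3}t^{-2}<0.4$, this gives $\eps(2)<8$. Comparing terms,
\[
\eps(\rho)\le\sqrt{\rho/2}\;3^{2-\rho}\,\eps(2)\le2^{5-\rho}.
\]
The function $2^{5-\rho}\log(2\rho)$ decreases on $[2,\infty)$, is below $12$ at $\rho=2$, and is below $1$ at $\rho=10$. So $\eps(\rho)\le\beta$ for all $\rho\ge2$. As $\log20<3$ and $\log(2\cdot10^6)<15$, we also get $1+\eps(\rho)\le\beta$ for $2\le\rho\le10^6$.

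It remains to treat $\rho>10^6$ when $T\ge2$ and all gaps are at most $2\sigma$. Here $\ell_a^v\ge\rho\log2>\rho/2$. If $\ell_a^v\ge g$, then $\min(\gamma,\ell_a^v)+1\le\min(2\gamma,\ell_a^v)$, and $\eps(\rho)\le\beta$ suffices. Otherwise $g>\rho/2$, so $\beta\ge8g/\log(2g^2)>2>1+\eps(\rho)$. In both cases, the term of~\eqref{eq:main} for $(a,v)$ is at most that of~\eqref{eq:printed}. \qed

\subsection{Proof of Corollary~\ref{cor:asymptotic} -- The Independence Number}\label{app:independent}

The displayed bounds follow from~\eqref{eq:main} and from taking a smallest clique cover in Definition~\ref{def:gap}.

For the last claim, we label the pulls that remain in the proof of Lemma~\ref{lem:early} by the greedy rule of~\cite{ltw}. In chronological order, give each the least positive integer not already given to a pull of the same agent or of a neighbor in $\gH_a$. If a pull by $v$ in round $t$ receives label $j$, then $v$ and its neighbors have made at least $j$ pulls of $a$ by the end of round $t$. Thus~\eqref{eq:rank} still holds. Pulls with the same label belong to distinct, pairwise non-adjacent agents. The labeled pulls therefore cost at most
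\[
\operatorname{ind}(\gH_a)\sum_{1\le j\le L/\tilde\Delta_a^2}\sqrt{L/j}\le\frac{2L\operatorname{ind}(\gH_a)}{\tilde\Delta_a}.
\]
The initial, set-aside, and late pulls have expected cost bounded in $T$. \qed

\end{document}
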